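\documentclass[conference]{IEEEtran}
\usepackage{amsthm, amssymb, amsmath, enumitem, hyperref}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\hF}{\widehat{\mathcal{F}}}

\begin{document}
\title{Non-Linear Secret Sharing for the Ports of $AG(3,2)'$, $F_8$, $Q_8$ and the V\'amos Matroid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the seven access structures defined by the matroids $AG(3,2)'$, $F_8$ and $Q_8$. Using the copy lemma and symmetries, G\"urp\i nar proved lower bounds between $1.133$ and $1.156$ on their information ratios. Linear schemes for them are known to need a ratio of at least $4/3$. We show that perfect non-linear schemes do better for all seven: the ratio is below $1.208$ for four of the structures, below $1.232$ for a fifth, and below $1.273$ for the other two. The bound $1.208$ also holds for both ports of the V\'amos matroid. No information inequality can push the lower bounds past these values. The schemes use long secrets and are obtained by random coding from pairs of integer vectors whose difference has much more entropy than their sum.
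\end{abstract}

\section{Introduction}

Secret sharing goes back to \cite{B79,Sh79}. The optimal ratio between the size of the largest share and the size of the secret is unknown even for some access structures defined by matroids on eight points. Farr\`as, Kaced, Mart\'in and Padr\'o \cite{FKMP20} proved lower bounds for the seven ports of $AG(3,2)'$, $F_8$ and $Q_8$, and G\"urp\i nar \cite{G22} improved them with symmetric linear programs; see \cite{GR19,BBEFP20,BF24} for related bounds. In this paper we ask how far such improvements can go.

It is shown in \cite{FKMP20} that \emph{linear} schemes for these seven structures, and for the two ports of the V\'amos matroid, have ratio at least $4/3$. This value is attained for the ports of $Q_8$ and of the V\'amos matroid. We know of no published scheme with a ratio below $4/3$ for any of the nine structures. We construct such schemes for all of them, with the bounds listed in Table~\ref{table}. The exact ratios remain open.

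\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}
\hline
Access structure & lower bound of \cite{G22} & upper bound we prove\\
\hline
$\cA$ & $57/50=1.14$ & $1.2722$\\
$\cA^*$ & $52/45=1.155\dots$ & $1.2722$\\
$\cF$ & $17/15=1.133\dots$ & $1.2076$\\
$\cF^*$ & $8/7=1.142\dots$ & $1.2076$\\
$\hF$ & $23/20=1.15$ & $1.2316$\\
$\cQ$ & $17/15=1.133\dots$ & $1.2076$\\
$\cQ^*$ & $8/7=1.142\dots$ & $1.2076$\\
\hline
both V\'amos ports & -- & $1.2076$\\
\hline
\end{tabular}
\smallskip
\caption{Bounds on the information ratio. Linear schemes need at least $4/3$ in every row.}\label{table}
\end{table}

The non-linear ingredient comes from the sum-difference problem of Katz and Tao \cite{KT99}. We take dependent vectors $X,Y$ such that $X-Y$ determines both of them, while $X+Y$ has no more entropy than $X$. We place the eight points of the matroid at the corners of two parallelograms whose sides are hashes of $X$ and $Y$. One diagonal of a parallelogram then carries the sum and the other the difference. In characteristic $2$ the two diagonals carry the same value, so the choice of the two fields selects the matroid.

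Section~\ref{s:tools} gives the definitions, the earlier work we build on, and the general tools. Section~\ref{s:constr} contains the constructions. The last section collects the resulting bounds. The proofs do not use a computer.

\section{Secret Sharing and Entropies of Sums}\label{s:tools}

\subsection{Secret Sharing}

All random variables have finite range. An \emph{access structure} $\Gamma$ on the participants $1,\dots,r$ is a non-empty upward closed family of non-empty sets. Its members are \emph{accepted}, and the other sets are \emph{unauthorized}. A (perfect) \emph{scheme} for $\Gamma$ is a distribution $(s_0,\dots,s_r)$ with $H(s_0)>0$ in which $s_J$ determines $s_0$ for accepted $J$, and is independent of $s_0$ for unauthorized $J$. The \emph{information ratio} $\sigma(\Gamma)$ is the infimum of $\max_{i\ge1}H(s_i)/H(s_0)$ over all schemes. In the \emph{port} of a matroid at a point $0$, a set of other points is accepted if its closure contains $0$.

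\subsection{The Access Structures}\label{ss:structures}

The \emph{lines} of the Fano plane on $\{1,\dots,7\}$ are
\[123,\quad145,\quad167,\quad246,\quad257,\quad347,\quad356.\]
Call the four sets $347$, $356$, $1247$, $1256$ \emph{special}. In each of the seven structures of \cite{FKMP20,G22}, a non-special set is accepted exactly when it contains a line. The structures differ only on the special sets:
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|l|}
\hline
matroid & port & accepted special sets\\
\hline
$AG(3,2)'$ & $\cA$ & $347,\ 356,\ 1247$\\
 & $\cA^*$ & $347$\\
\hline
$F_8$ & $\cF$ & $347,\ 356,\ 1247,\ 1256$\\
 & $\cF^*$ & none\\
 & $\hF$ & $347,\ 1256$\\
\hline
$Q_8$ & $\cQ$ & $347,\ 1247,\ 1256$\\
 & $\cQ^*$ & $1247$\\
\hline
\end{tabular}
\end{center}

The V\'amos matroid has rank $4$, and its eight points form four \emph{blocks} $A,B,C,D$ of size two. Its only dependent sets of size at most four are $AB$, $AC$, $AD$, $BC$, $BD$. Up to isomorphism it has two ports, with $0\in A$ or $0\in C$.

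\subsection{Sums and Differences}

\begin{definition}\label{d:pair}
Random vectors $X,Y\in\ZZ^N$ form a \emph{$t$-pair} if
\[H(X)=H(Y)=H(X+Y)>0,\quad H(X,Y)=tH(X),\]
and each of $X$, $Y$, $X+Y$ is determined by its reduction modulo $2$.
\end{definition}

In a $t$-pair, $X-Y$ determines $X+Y$, since they agree modulo $2$. Hence it determines $(X,Y)$, and $H(X-Y)=tH(X)$.

Without the condition modulo $2$, the best such exponent $t$ is the subject of the sum-difference problem. Katz and Tao \cite{KT99} bounded it by $11/6$; see \cite{F26} for recent work on upper bounds. Examples of Ruzsa and of Lemm give $1.725$ and $1.778$ \cite{L15}. The exponent $\log_2(2\sqrt3)=1.7924\dots$ was reached recently in \cite{GHZ26}; see also \cite{Gauss26}. The exponent in the next lemma is thus not ours. We give a proof, by Minkowski--Hlawka averaging, because we need the condition modulo $2$.

\begin{lem}\label{l:pair}
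For every $\eta>0$ there is a $t$-pair with $t\ge\log_2(2\sqrt3)-\eta$.
\end{lem}

\begin{proof}
Fix $N\ge2$, and let $\omega_N$ be the volume of the unit ball in $\mathbb R^N$. For $|x|\le1$, the set $\{y:|y|\le1,\ |x+y|\le1\}$ contains a double cone centred at $-x/2$, with base radius $\sqrt3/2$ and total height $1$. Since $\omega_N\le2\omega_{N-1}$, its volume is at least $c\,\omega_N$, where $c=(\sqrt3/2)^N/(2N)$.

Let $\mathbb B$ be the set of integer points in the ball of radius $\lambda$ about the origin. Let $v=\omega_N\lambda^N$, and let $\lambda\to\infty$. The set
\[T=\{(x,y):x,\ y,\ x+y\in\mathbb B\}\]
has at least $(c-o(1))v^2$ elements. The largest class of $\mathbb B$ modulo $2\ZZ^N$ has $b=(1+o(1))2^{-N}v$ elements. Take a prime $P$ with $6b\le P\le12b$. For large $\lambda$ we have $P>\lambda$.

Choose $a\in\FF_P^N$ uniformly and put $\Lambda=\{x\in\ZZ^N:a\cdot x=0\}$. Call $x\in\mathbb B$ \emph{bad} if $x-x'\in2\Lambda$ for some other $x'\in\mathbb B$. There are at most $b$ candidates $x'$. For each of them $(x-x')/2$ is non-zero modulo $P$, so it lies in $\Lambda$ with probability $1/P$. Thus $x$ is bad with probability at most $1/6$.

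Fix $a$ such that, for at least half of the pairs in $T$, none of $x,y,x+y$ is bad. Among these pairs, choose a set $\Omega$ of at least $|T|/(2P^2)$ on which $(a\cdot x,a\cdot y)$ is constant. For large $\lambda$,
\[|\Omega|\ge(2\sqrt3)^N/(600N).\]
Subtracting a fixed element of $\Omega$ from a uniform one gives vectors $X',Y'$ in $\Lambda\cong\ZZ^N$. Each of $X'$, $Y'$, $X'+Y'$ is determined by its class modulo $2\Lambda$, so it has at most $N$ bits of entropy.

To make the three entropies equal, take independent copies $(a_i,b_i,c_i)$, $i=1,2,3$, of $(X',Y',-X'-Y')$. Then $X=(a_1,b_2,c_3)$ and $Y=(b_1,c_2,a_3)$ form a $t$-pair with $t\ge\frac1N\log_2|\Omega|$. Let $N$ grow.
\end{proof}

\subsection{Linear Hashing}

The next lemma is standard, in the spirit of \cite{SW73}. The idea of applying one linear map to both terms of a sum is due to K\"orner and Marton \cite{KM79}. Let $n\to\infty$. A \emph{hash of rate $\rho$ over $\FF_q$} is a uniformly random linear map to an $\FF_q$-space of size $2^{\rho n+O(1)}$.

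\begin{lem}\label{l:hash}
Let $(U_1^n,\dots,U_k^n,V^n)$ consist of $n$ independent copies of $(U_1,\dots,U_k,V)$, where $U_i$ lies in an $\FF_{q_i}$-space. Let $\pi_i$ be independent hashes of rates $\rho_i$ over $\FF_{q_i}$, and put
\[\mu=\min_{J\subseteq\{1,\dots,k\}}\Big(H(U_J|V)+\sum_{i\notin J}\rho_i\Big).\]
Then $H(\pi_1U_1^n,\dots,\pi_kU_k^n|V^n)$ is at most $\mu n+O(1)$ for every choice of the hashes, and at least $\mu n-o(n)$ on average.
\end{lem}

\begin{proof}
The upper bound follows from subadditivity. For the lower bound, let $E$ be the event that the empirical distribution of the copies is within $n^{-1/3}$ of the true one. With probability $1-o(1)$, the event $E$ holds and $V^n$ takes a value $v$ with $\Pr[E|v]\ge1/2$. Condition on $E$ and on such a $v$.

Every value of $U_J^n$ now has probability at most $2^{-nH(U_J|V)+o(n)}$. This also bounds the probability that two independent samples agree on exactly the indices in $J$. If they do, their hashes coincide with probability $2^{-n\sum_{i\notin J}\rho_i+O(1)}$. So the average collision probability is at most $2^{-\mu n+o(n)}$. Entropy is at least minus the logarithm of the collision probability, and Jensen's inequality finishes the proof.
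\end{proof}

The loss against the upper bound is non-negative and has mean $o(n)$. Hence one choice of the hashes makes it $o(n)$ in any finite list of instances of the lemma. We always fix such a choice.

\subsection{Upper Bounds for Secret Sharing From Imperfect Schemes}

The \emph{gap} of a distribution $(z_0,\dots,z_r)$ for $\Gamma$ is
\[\min_{J\in\Gamma}I(z_0:z_J)-\max_{J\notin\Gamma}I(z_0:z_J).\]
This quantity and its connection with wiretap coding come from the partial schemes of Jafari and Khazaei \cite{JK23}. Kapre \cite{K26} turns approximate schemes into perfect ones for the spanning sets of a matroid, and reports a theorem of Peng \cite{P26} for general access structures. We claim no novelty for the next statement, but we prove it in the form we need.

\begin{prop}\label{p:gap}
If $(z_0,\dots,z_r)$ has gap $g>0$ for $\Gamma$, then $\sigma(\Gamma)\le\max_{i\ge1}H(z_i)/g$.
\end{prop}

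\begin{proof}
Consider a family $(P_s)_{s\in\mathcal S}$, $|\mathcal S|\ge2$, of distributions on a finite product $\mathcal X_1\times\dots\times\mathcal X_r$, and write $P_s^J$ for the marginals. Its \emph{cost} is $\max_i\log|\mathcal X_i|/\log|\mathcal S|$. It is a \emph{code} if the shares of every accepted set determine $s$. It is \emph{$\delta$-private on $J$} if $P^J_s\le e^\delta P^J_{s'}$ pointwise for all $s,s'$.

Suppose that accepted sets determine $s$ only with the help of a \emph{hint} taking $K$ values. Share the hint additively within each minimal accepted set. This gives a code, adds at most $2^r\log K$ bits to each share, and does not affect privacy on unauthorized sets.

We prove the following claim by induction on a downward closed family $\mathcal D$ of unauthorized sets. \emph{For all $\rho>\max_iH(z_i)/g$ and $\delta>0$, there is a code of cost below $\rho$ that is $\delta$-private on all unauthorized sets and $0$-private on the sets of $\mathcal D$.} When $\mathcal D$ contains all unauthorized sets, a uniform secret gives the proposition.

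\smallskip\noindent\emph{Step 1: $\mathcal D=\{\varnothing\}$.}
By continuity we may assume that the probabilities of $(z_i)$ are rational. For suitable large $n$, let $T$ be the set of sequences of length $n$ with exactly this empirical distribution. Its projections $T_J$ have size $2^{nH(z_J)+o(n)}$. By symmetry, each projection map between them has fibres of equal size.

Let $a=\max_{J\notin\Gamma}I(z_0:z_J)$ and let $\eta>0$ be small. Take $|\mathcal S|=\lceil2^{n(g-2\eta)}\rceil$ and $L=\lceil2^{n(a+\eta)}\rceil$. Choose independent uniform words $u_{s,l}\in T_{\{0\}}$ for $s\in\mathcal S$ and $1\le l\le L$. To sample $P_s$, pick $l$ uniformly, pick a uniform element of $T$ above $u_{s,l}$, and deal its other $r$ components.

Say that $u$ \emph{fits} $x\in T_J$ if $(u,x)\in T_{\{0\}\cup J}$. A uniform $u$ does so with probability $p_J=2^{-nI(z_0:z_J)+o(n)}$, and
\[P_s^J(x)=\frac{|\{l:u_{s,l}\text{ fits }x\}|}{L\,p_J\,|T_J|}.\]
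For unauthorized $J$ the numerator is binomial with mean at least $2^{\eta n-o(n)}$. Chernoff's bound and a union bound over $(s,x)$ give $\delta$-privacy with probability $1-o(1)$.

For accepted $J$, the expected number of pairs $(s,l)$ whose word fits a given $x$ is at most $2^{-\eta n+o(n)}$. There are $n$ or more such pairs with probability $2^{-\Omega(n^2)}$. So we can fix words for which privacy holds and all these lists are shorter than $n$. The hint gives the position of the true pair in the list of each accepted set, which takes $O(\log n)$ bits. The cost tends to $\max_iH(z_i)/(g-2\eta)$.

\smallskip\noindent\emph{Step 2: adding a minimal unauthorized set $U\notin\mathcal D$.}
Fix $\rho'$ with $\max_iH(z_i)/g<\rho'<\rho$, then a large $N$, then a small $\delta'$. Let $(P_s)$ be a code given by the claim for $\mathcal D,\rho',\delta'$.

Let $M$ be one of the marginals $P_s^U$; they all have the same support. Put $\widetilde P_s=P_s\cdot M/P_s^U$, a distribution with $U$-marginal $M$. For a signed measure $\nu$ on the shares of $U$, let $\nu^\circ$ be its extension that gives every other participant a fixed symbol.

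For a secret $\mathbf s=(s_1,\dots,s_N)$ we define products of $N$ factors.
\begin{itemize}
\item $R_k$ has the factor $M^\circ$ in position $k$ and $P_{s_i}$ in every other position $i$.
\item For $j\ne k$, $E_{j,k}$ has $(M-P_{s_k}^U)^\circ$ in position $k$, has $\widetilde P_{s_i}$ in the positions $i<k$ and $i=j$, and has $P_{s_i}$ elsewhere.
\end{itemize}
Put
\[P'_{\mathbf s}=\frac1N\sum_k\Big(R_k+\sum_{j\ne k}E_{j,k}\Big).\]
For each $j$, the $U$-marginal of $R_j+\sum_{k\ne j}E_{j,k}$ telescopes to $M^{\otimes N}$. So $P'_{\mathbf s}$ has total mass $1$, and its $U$-marginal does not depend on $\mathbf s$.

If $J\in\mathcal D$, then $J\cap U\in\mathcal D$, so every $E_{j,k}$ has zero $J$-marginal. Thus $0$-privacy on $\mathcal D$ is preserved.

Next, $|E_{j,k}|\le(e^{\delta'}-1)e^{N\delta'}R_k$ pointwise, and $R_k$ is $N\delta'$-private on unauthorized sets. For small $\delta'$, each bracket above is therefore a non-negative measure, and $(P'_{\mathbf s})$ is $\delta$-private on all unauthorized sets.

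Under the $k$-th bracket, accepted sets determine every $s_i$ with $i\ne k$. We use $(k,s_k)$ as the hint. The cost is at most $\rho'+2^r(1+\log_2N)/N<\rho$.
\end{proof}

\section{Constructions}\label{s:constr}

Fix a $t$-pair with $t>1$. We measure entropies and rates in units of $H(X)$, and put
\[W=X+Y,\quad\Delta=X-Y,\quad d=t-1,\quad\eps=2-t.\]
So $d+\eps=1$, and any one of $X,Y,W$ has entropy $d$ given another. Fix an odd prime $p$ such that reduction modulo $p$ is injective on the range of each of $X,Y,W,\Delta$.

From now on these letters denote $n$ independent copies, which are reduced modulo $q$ before a hash over $\FF_q$ is applied. The words \emph{determines}, \emph{recovers}, \emph{uniform} and \emph{learns nothing} are understood up to $o(n)$ in entropy. We prove privacy with the following rule:
\begin{itemize}
\item[$(*)$] If $V$ is independent of the secret, and $V'$ is uniform given $V$ and the secret, then a set whose shares are a function of $(V,V')$ learns nothing.
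\end{itemize}

\subsection{Two Parallelograms}

The construction has as parameters three primes $q,q',\ell\in\{2,p\}$, a sign $e=\pm1$, and a rate $w\in[0,\eps]$. We take three independent hashes: $\alpha$ of rate $d$ over $\FF_q$, $\beta$ of rate $1$ over $\FF_{q'}$, and $\gamma$ of rate $w$ over $\FF_\ell$. Split $\beta=(\beta_1,\beta_2)$ into parts of rates $w$ and $1-w\ge d$.

\begin{lem}\label{l:facts}
The hashes can be fixed so that the following hold.
\begin{enumerate}[label=(\alph*)]
\item For $U\in\{X,Y,W\}$, $\beta U$ determines $U$.
\item For distinct $U,U'\in\{X,Y,W\}$, $\alpha U$ is uniform given $U'$. Each of $(\alpha U,U')$ and $(\beta_2U,U')$ determines $(X,Y)$.
\item If $q'=p$ and $U\in\{X,Y,W,\Delta\}$, then $(\alpha U,\beta\Delta)$ is uniform and determines $(X,Y)$.
\item $(\alpha X,\alpha Y,\gamma W)$ is uniform.
\end{enumerate}
\end{lem}

\begin{proof}
Reduction modulo $2$ or $p$ loses nothing of $X$, $Y$ or $W$, so (a) and (b) are instances of Lemma~\ref{l:hash} with one hash. In (c), the reduction of $U$ has entropy at least $1$ and that of $\Delta$ has entropy $t$. The minimum in Lemma~\ref{l:hash} is then $d+1=t$, which is both the total rate of the hashes and the entropy of $(X,Y)$. For (d), the pair $(\alpha W,\gamma W)$ is uniform because $d+w\le1$. Also $\alpha X$ is uniform given $W$, and $\alpha Y=\alpha W-\alpha X$.
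\end{proof}

Choose independent uniform elements $S$ of the target space of $\alpha$, $R$ of that of $\beta$, and $S',R',u,u',k,m_1$ of that of $\gamma$. Let $\iota$ be an injection from the target of $\gamma$ to the target of $\beta$, with values vanishing in the $\beta_2$ part. (We round the dimensions so that one exists.) Put
\[Z=\beta X+\iota(k),\qquad Z'=\beta Y-\iota(k),\]
and define
\[
\begin{array}{c|l|l}
i&x_i&y_i\\\hline
0&S&S'\\
1&S+\alpha X&S'+u\\
2&S+e\,\alpha Y&S'+u'\\
3&S+\alpha(X+eY)&S'+u+u'\\
4&R&R'\\
5&R+Z&R'+u\\
6&R+eZ'&R'+u'\\
7&R+Z+eZ'&R'+u+u'
\end{array}
\]
The secret is $(S,S')$, and participant $i$ receives $(x_i,y_i)$. Participants $1$ and $2$ have shorter shares than $4,\dots,7$. We spend this spare room on one or both of the following \emph{patches}.
\begin{itemize}
\item \emph{Patch $M_a$.} Let $m=y_a+\gamma W$. Participant $1$ also receives $m_1$, and participant $2$ also receives $m_2=m-m_1$.
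\item \emph{Patch $K_b$.} Participants $1$ and $2$ also receive $k$, and participant $b$ receives $y_b+k$ instead of $y_b$.
\end{itemize}
If no patch $K_b$ is used, we omit $\iota(k)$ from $Z$ and $Z'$.

The secret and share $3$ have rate $d+w$. Shares $4,\dots,7$ have rate $1+w$. Shares $1$ and $2$ have rate $d+w$, plus $w$ for each patch.

The pairs $47$ and $56$ are the diagonals of the second parallelogram. Their differences are
\begin{align*}
x_7-x_4&=Z+eZ',& y_7-y_4&=u+u',\\
x_5-x_6&=Z-eZ',& y_5-y_6&=u-u'.
\end{align*}
Here $Z+Z'=\beta W$ and $Z-Z'=\beta\Delta+2\iota(k)$. If $q'=2$, both equal $\beta W$.

\begin{lem}\label{l:common}
For all parameters and patches, a non-special set recovers the secret if it contains a line, and learns nothing otherwise.
\end{lem}

\begin{proof}
A non-special set with a line contains one of the first five lines, or a set of size four containing $347$ or $356$. Any set containing $1$ or $2$ can undo the patch $K_b$.
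\begin{itemize}
\item The set $123$ computes $x_1+x_2-x_3=S$ and $y_1+y_2-y_3=S'$.
\item The sets $145$ and $167$ find $\beta X$ and $u$. They get $X$ by (a), and then the secret from $(x_1,y_1)$. The sets $246$ and $257$ do the same with $Y$ and $u'$.
\item The sets $1347$, $2347$, $1356$, $2356$ find one of $\alpha X,\alpha Y$ and one of $\beta W,\beta\Delta$, hence $(X,Y)$ by (a)--(c). They also find one of $u,u'$ and one of $u\pm u'$. So they get the secret from $(x_3,y_3)$.
\item Any three of $4,5,6,7$ find $Z$ and $Z'$. These give $\beta W$ and $\beta_2X$, hence $(X,Y)$, and then $k$, $u$ and $u'$. Together with $3$ they recover the secret.
\end{itemize}

In the Fano plane, a set with no line lies in the complement of a line. It remains to treat $4567$, $1357$, $1346$, $2367$, $2345$, and the triples inside $1247$ and $1256$. The shares of $4567$ do not involve the secret. In the other cases we use $(*)$. Let $v$ be the least member of the set among $4,\dots,7$, so that $(x_v,y_v)$ is masked by $(R,R')$. Each $m_i$ on its own is independent of all the $x_j$, the $y_j$, and $X,Y,k$.
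\begin{itemize}
\item For $1357$ and $1346$, take $V=(Y,u',k,m_1)$ and $V'=(x_1,y_1,x_v,y_v)$, and use (b). The sets $2367$ and $2345$ are treated likewise, with $X$, $u$ and participant $2$.
\item For $i47$ and $i56$ with $i\in\{1,2\}$, take $V=(\beta(X\pm Y),u\pm u',k,m_i)$ with the appropriate signs. Take $V'=(x_i,y_i,x_v,y_v)$, and use (b) or (c).
\item For $12v$, take $V=(k,m_1)$ and $V'=(y_1,y_2,y_v,x_1,x_2,m,x_v)$, and use (d).\qedhere
\end{itemize}
\end{proof}

\subsection{The Ports of $F_8$ and $Q_8$}

\begin{prop}\label{p:five}
For $\Gamma\in\{\cF,\cF^*,\cQ,\cQ^*\}$ we have $\sigma(\Gamma)\le1+\eps$. Moreover $\sigma(\hF)\le(2+\eps)/(2-\eps)$.
\end{prop}

\begin{proof}
We choose the parameters as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|cccc|c|c|}
\hline
$\Gamma$&$q$&$q'$&$\ell$&$e$&patches&$w$\\
\hline
$\cF$&$p$&$2$&$2$&$+1$&$M_0$&$\eps$\\
$\cQ$&$p$&$p$&$p$&$+1$&$M_0$&$\eps$\\
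$\cF^*$&$p$&$2$&$2$&$-1$&$K_3$&$\eps$\\
$\cQ^*$&$p$&$p$&$p$&$-1$&$K_3$&$\eps$\\
$\hF$&$2$&$p$&$2$&$+1$&$M_4,\ K_5$&$\eps/2$\\
\hline
\end{tabular}
\end{center}
In the first four rows the secret has rate $1$ and the shares have rate at most $1+\eps$. In the last row these rates are $1-\eps/2$ and $1+\eps/2$. By Proposition~\ref{p:gap} and Lemma~\ref{l:common}, it suffices to check the special sets. In each use of $(*)$ we include $(x_v,y_v)$ in $V'$ without writing it.

\smallskip\noindent\emph{The structure $\cF$.}
Both diagonals find $W$ and $u+u'$. So $347$ and $356$ recover the secret from $x_3=S+\alpha W$ and $y_3$. The sets $1247$ and $1256$ recover it from $x_1+x_2=2S+\alpha W$ and $m=S'+\gamma W$.

\smallskip\noindent\emph{The structure $\cQ$.}
The sets $347$ and $1247$ proceed as for $\cF$. The set $1256$ knows $\alpha\Delta$ and $\beta\Delta$, hence $(X,Y)$ by (c). It gets the secret from $x_1$ and $m$. The set $356$ learns nothing: the tuple
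\[V'=(S+\alpha W,\ \beta\Delta,\ S'+u+u',\ u-u')\]
is uniform given the secret, by (c) and because $p$ is odd.

\smallskip\noindent\emph{The structure $\cF^*$.}
The differences on both diagonals are $\beta W$ and $u-u'$. For $347$ and $356$, take $V=(W,u,u')$ and $V'=(x_3,y_3+k)$, and note that $x_3=S+2\alpha X-\alpha W$. For $1247$ and $1256$, we have $x_1-x_2=\alpha W$ and $y_1-y_2=u-u'$, so take $V=(W,u-u',k)$ and $V'=(x_1,y_1)$. By (b), all four sets learn nothing.

\smallskip\noindent\emph{The structure $\cQ^*$.}
The sets $356$ and $1256$ learn nothing, exactly as for $\cF^*$. For $347$, take $V=(u,u')$ and
\[V'=(y_3+k,\ S+\alpha\Delta,\ \beta\Delta+2\iota(k)).\]
By (c), this set learns nothing. The set $1247$ knows $k$, so it finds $\alpha W$, $\beta\Delta$, $u-u'$ and $u+u'$. By (c), it recovers the secret.

\smallskip\noindent\emph{The structure $\hF$.}
The diagonal $47$ finds $W$ and $u+u'$, so $347$ recovers the secret. For $1247$ we have
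\[x_2=x_1+\alpha W,\quad y_2=y_1+u+u',\quad m=y_4+\gamma W.\]
Taking $V=(W,u+u',k,m_1)$ and $V'=(x_1,y_1)$ shows that it learns nothing. These two conclusions also hold if either patch is dropped.

The set $1256$ finds $\alpha W$ and $\beta\Delta$, hence $(X,Y)$ and $S$. The patch $M_4$ then gives it $y_4$, hence $u$ and $S'$. The set $356$ learns nothing, thanks to the patch $K_5$: by (c), the tuple
\[V'=(y_3,\ u-u'+k,\ S+\alpha W,\ \beta\Delta+2\iota(k))\]
is uniform given the secret.
\end{proof}

\subsection{Symmetrization for the Ports of $AG(3,2)'$}

We now combine the construction for $\hF$ with a weighted decomposition in the manner of \cite{DKST06}. We use the symmetry group
\[G=\langle(12)(56),(14)(36),(17)(35)\rangle\]
of $\cA$ and $\cA^*$, described in \cite{G22}. It has order $24$, and its orbits on the participants are $1247$ and $356$. It is transitive on the six lines other than $356$, which we call \emph{ordinary}.

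\begin{prop}\label{p:A}
Both $\sigma(\cA)$ and $\sigma(\cA^*)$ are at most $(8-2\eps)/(7-5\eps)$.
\end{prop}

\begin{proof}
The column $(y_i)$ on its own, without patches, is an ideal linear scheme $L_\ell$. In $L_2$, a set recovers the secret if it contains a line, and learns nothing otherwise. In $L_p$ the same holds, except that $356$ learns nothing and $1247$ recovers the secret.

Take the parameters of $\hF$, but with $w=\eps/3$ and only one patch.

For $\cA$, keep $M_4$. Among the special sets only $356$ behaves differently: it now finds $S'=y_3+y_5+y_6$, so it misses at most $d$ of the secret. Relabel the participants by $(45)(67)$, which preserves the Fano plane. In the resulting distribution $\Sigma$, the unauthorized sets of $\cA$ learn nothing. Its minimal accepted sets recover the secret, except that $347$ misses at most $d$.

For $\cA^*$, keep $K_5$ and call the distribution $\Sigma$. Only $1256$ behaves differently. Its shares together with $S$ are independent of $S'$, so it learns at most $d$. The accepted sets of $\cA^*$ recover the secret. Its other maximal unauthorized sets, namely $356$ and the other complements of lines, learn nothing.

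In both cases take $24$ independent copies of $\Sigma$, permuted by the elements of $G$. Add independent copies of $L_2$ and $L_p$, each of rate $4d$. The new secret is the tuple of all the secrets, and has rate $24(d+w)+8d$. The copies of $\Sigma$ contribute
\begin{align*}
8(d+w)+16(1+w)&=24&&\text{to each share in }356,\\
12(d+2w)+12(1+w)&=24&&\text{to each share in }1247.
\end{align*}
So every share has rate $24+8d$.

For $\cA$, no unauthorized set learns anything. An ordinary line plays the role of $347$ in four copies of $\Sigma$, so it misses at most $4d$. The set $356$ misses only the secret of $L_p$, and $1247$ misses only that of $L_2$.

For $\cA^*$, every accepted set recovers the secret. The complement of an ordinary line plays the role of $1256$ in four copies, so it learns at most $4d$. The set $356$ learns only the secret of $L_2$, and $1247$ learns only that of $L_p$.

In both cases the gap has rate at least $24(d+w)+4d=8+20d$. Proposition~\ref{p:gap} gives the bound $(24+8d)/(8+20d)$, which is the claim since $d=1-\eps$.
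\end{proof}

\subsection{The Ports of the V\'amos Matroid}

Let $\theta$ be a hash of rate $t$ over $\FF_p$, and let $R$ now be uniform in its target. Attach to the blocks $A,B,C,D$ the variables
\begin{equation}\label{eq:four}
R,\qquad R+\theta W,\qquad R+\theta X,\qquad R+\theta Y.
\end{equation}
By Lemma~\ref{l:hash}, $\theta U$ determines $U$ for each $U\in\{X,Y,W,\Delta\}$. So each block has rate $t$, and each pair other than $CD$ has rate $t+1$. The pair $CD$ and all larger sets of blocks have rate $2t$. We split each block into two points by hashing, as in the expansions of \cite{M07}.

\begin{prop}\label{p:V}
Both ports of the V\'amos matroid have information ratio at most $1+\eps$.
\end{prop}

\begin{proof}
Put $\rho=1+\eps$. Let $v_1,\dots,v_6$ be independent uniform binary strings of rate $\eps$. Append to the variables \eqref{eq:four} the following strings, according to the position of the point $0$.
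\[
\begin{array}{c|l|l}
&0\in A&0\in C\\\hline
A&v_1,\ v_2&v_1,\ v_2,\ v_3\\
B&v_1,\ v_3,\ v_4&v_1,\ v_2,\ v_4\\
C&v_1,\ v_2+v_5,\ v_3+v_6&v_1,\ v_5\\
D&v_1,\ v_5,\ v_6&v_2,\ v_3+v_4+v_5
\end{array}
\]
Counting dimensions gives the joint rates $g$ of the non-empty sets of blocks:
\[
\begin{array}{l|l||l|l}
\multicolumn{2}{c||}{0\in A}&\multicolumn{2}{c}{0\in C}\\\hline
A&\rho+1&C,\ D&\rho+1\\
B,\ C,\ D&2\rho&A,\ B&2\rho\\
AB,\ AC,\ AD&3\rho&CD&2\rho+2\\
BC,\ BD&4\rho-1&\text{other pairs}&3\rho\\
CD,\ ACD&3\rho+1&\text{the rest}&3\rho+1\\
\text{the rest}&4\rho&&
\end{array}
\]
Give weight $1$ to the point $0$ and, if $0\in C$, to one point of $D$. Give weight $\rho$ to all other points. Write $\|J\|$ for the total weight of a set $J$ of points.

Take many independent copies of the four variables, encoded as binary vectors. Give each point an independent hash of its block, at a rate equal to its weight (on the same scale as $g$). By Lemma~\ref{l:hash}, a set $J$ has rate
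\[f(J)=\min_{\mathcal B}\big(g(\mathcal B)+\|J\setminus{\textstyle\bigcup}\mathcal B\|\big),\]
where $\mathcal B$ ranges over sets of blocks. The rate $g$ of one block equals its weight. Two blocks have rate at least $3\rho$, and three or more have rate at least $3\rho+1$. Hence:
\begin{enumerate}[label=(\roman*)]
\item if $|J|\le3$, then $f(J)=\|J\|$;
\item if $|J|\ge4$ and $J$ is not a union of two blocks, then $f(J)\ge\min(\|J\|,3\rho+1)$;
\item $f(CD)=g(CD)$.
\end{enumerate}
It suffices to check sets $J$ of three or four participants. Write $J_0=J\cup\{0\}$.

Let $|J|=3$. If $J_0$ is dependent, then $f(J_0)\le3\rho=f(J)$, so $J$ recovers the secret. Otherwise (ii) or (iii) gives $f(J_0)=\|J_0\|=f(J)+1$, so $J$ learns nothing.

Let $|J|=4$ and $0\in C$. By (ii), $f(J_0)=3\rho+1$. If $J$ is $AB$, $AD$ or $BD$, then $f(J)\le3\rho$, so $J$ learns nothing. Otherwise (ii) gives $f(J)=3\rho+1$, so $J$ recovers the secret.

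Let $|J|=4$ and $0\in A$. If $J$ misses $B$, then $f(J)\ge3\rho+1=g(ACD)\ge f(J_0)$, so $J$ recovers the secret. If $J$ is $BC$ or $BD$, then $f(J)\le4\rho-1$, while every term in the minimum for $f(J_0)$ is at least $4\rho$. So $J$ learns nothing. For every other $J$, all terms in the minimum for $f(J)$ are at least $4\rho=g(ABCD)$, so $J$ recovers the secret.

The gap has rate $1$ and the shares have rate at most $\rho$. Apply Proposition~\ref{p:gap}.
\end{proof}

\subsection{A Sanity Check}

\begin{rem}
On the variables \eqref{eq:four}, the Ingleton expression
\[I(A:B|C)+I(A:B|D)+I(C:D)-I(A:B)\]
has rate $5-3t$. It is negative exactly when $t>5/3$, which is exactly when our bound $1+\eps=3-t$ drops below the linear bound $4/3$.

The Zhang--Yeung inequality \cite{ZhY98} adds the terms $I(A:B|C)$, $I(A:C|B)$ and $I(B:C|A)$, each of rate $2-t$. It thus reads $t\le11/6$, which is the exponent of Katz and Tao.

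With Lemma~\ref{l:pair}, the violation of the Ingleton inequality divided by the joint entropy reaches $(3t-5)/(2t)>0.105$. For comparison, the example of Mat\'u\v s and Csirmaz \cite{MC16} gives about $0.0924$.
\end{rem}

\section{Main Results}

\begin{thm}[Main Result]
Let $\eps_0=\log_2(2/\sqrt3)=0.20751\dots$ The access structures of Section~\ref{ss:structures} satisfy:
\begin{itemize}
\item $\sigma(\Gamma)\le1+\eps_0<1.2076$ for $\Gamma\in\{\cF,\cF^*,\cQ,\cQ^*\}$ and for both ports of the V\'amos matroid;
\item $\sigma(\hF)\le\dfrac{2+\eps_0}{2-\eps_0}<1.2316$;
\item $\sigma(\Gamma)\le\dfrac{8-2\eps_0}{7-5\eps_0}<1.2722$ for $\Gamma\in\{\cA,\cA^*\}$.
\end{itemize}
\end{thm}

\begin{proof}
For every $\eta>0$, Lemma~\ref{l:pair} gives a $t$-pair with $\eps=2-t\le\eps_0+\eta$. The bounds of Propositions~\ref{p:five}, \ref{p:A} and \ref{p:V} are continuous and increasing in $\eps$. Let $\eta\to0$.
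\end{proof}

All these values are below $4/3$, so by \cite{FKMP20} linear schemes are not optimal for any of the nine structures. The theorem also bounds the value of every linear program of the kind used in \cite{G22} for these structures, whatever copies, symmetries or valid information inequalities are added to it. In particular, none of the bounds of \cite{G22} for the ports of $F_8$ and $Q_8$ can be raised by more than $0.082$.

\begin{thebibliography}{99}
\bibitem{B79} \emph{Safeguarding Cryptographic Keys}, G.~R. Blakley, AFIPS National Computer Conference, 1979.
\bibitem{BBEFP20} \emph{Common Information, Matroid Representation, and Secret Sharing for Matroid Ports}, M.~Bamiloshin, A.~Ben-Efraim, O.~Farr\`as, C.~Padr\'o, arXiv:2002.08108, 2020.
\bibitem{BF24} \emph{Optimizing Extension Techniques for Discovering Non-Algebraic Matroids}, M.~Bamiloshin, O.~Farr\`as, arXiv:2406.18359, 2024.
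\bibitem{DKST06} \emph{Improved Constructions of Secret Sharing Schemes by Applying $(\lambda,\omega)$-Decompositions}, M.~van Dijk, T.~Kevenaar, G.-J. Schrijen, P.~Tuyls, Information Processing Letters 99, 2006.
\bibitem{F26} \emph{A New Record for the Katz--Tao Sum-Difference Exponent}, A.~Farnamfar, arXiv:2611.19594, 2026.
\bibitem{FKMP20} \emph{Improving the Linear Programming Technique in the Search for Lower Bounds in Secret Sharing}, O.~Farr\`as, T.~Kaced, S.~Mart\'in, C.~Padr\'o, IEEE Transactions on Information Theory 66, 2020.
\bibitem{G22} \emph{Symmetries in Linear Programming for Information Inequalities}, E.~G\"urp\i nar, arXiv:2201.11656, 2022.
\bibitem{Gauss26} \emph{A Gaussian Lower Bound Construction for the Sum-Difference Constant}, arXiv:2612.36044, 2026.
\bibitem{GHZ26} \emph{Sum-Difference Entropy and the Classical Value of Repeated GHZ}, arXiv:2612.32114, 2026.
\bibitem{GR19} \emph{How to Use Undiscovered Information Inequalities: Direct Applications of the Copy Lemma}, E.~G\"urp\i nar, A.~Romashchenko, ISIT 2019.
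\bibitem{JK23} \emph{Partial Secret Sharing Schemes}, A.~Jafari, S.~Khazaei, IEEE Transactions on Information Theory 69, 2023.
\bibitem{K26} \emph{Duality Can Increase the Complexity of Perfect Secret Sharing}, S.~Kapre, arXiv:2612.42440, 2026.
\bibitem{KM79} \emph{How to Encode the Modulo-Two Sum of Binary Sources}, J.~K\"orner, K.~Marton, IEEE Transactions on Information Theory 25, 1979.
\bibitem{KT99} \emph{Bounds on Arithmetic Projections, and Applications to the Kakeya Conjecture}, N.~H. Katz, T.~Tao, Mathematical Research Letters 6, 1999.
\bibitem{L15} \emph{New Counterexamples for Sums-Differences}, M.~Lemm, arXiv:1404.3745, 2014.
\bibitem{M07} \emph{Two Constructions on Limits of Entropy Functions}, F.~Mat\'u\v s, IEEE Transactions on Information Theory 53, 2007.
\bibitem{MC16} \emph{Entropy Region and Convolution}, F.~Mat\'u\v s, L.~Csirmaz, IEEE Transactions on Information Theory 62, 2016.
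\bibitem{P26} \emph{Perfect Secret Sharing at the Almost-Entropic Optimum}, X.~Peng, Hexagon 2612.02757v1, 2026 (as cited in \cite{K26}).
\bibitem{Sh79} \emph{How to Share a Secret}, A.~Shamir, Communications of the ACM 22, 1979.
\bibitem{SW73} \emph{Noiseless Coding of Correlated Information Sources}, D.~Slepian, J.~K. Wolf, IEEE Transactions on Information Theory 19, 1973.
\bibitem{ZhY98} \emph{On Characterization of Entropy Function via Information Inequalities}, Z.~Zhang, R.~W. Yeung, IEEE Transactions on Information Theory 44, 1998.
\end{thebibliography}
\end{document}
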